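# Re-entrant Collapse of Cooperation in the Prisoner's Dilemma on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deterministic Nowak–May prisoner's dilemma on the Bethe lattice, the thermodynamic limit of random graphs with fixed connectivity $\alpha$, and ask whether adding cooperators can destroy cooperation. The temptation $1<T<2$ is fixed, $\alpha\to\infty$, and the initial density of cooperators is $p=\alpha^{-b}$. For $T<3/2$ and $8/5<b<2$ we prove that the density of cooperators is asymptotic to $\alpha^4p^4/6+\alpha^9p^7/12$ at all times $t\ge2$. For $T<3/2$ and $19/12<b<8/5$, where there are more cooperators at the start, the density eventually stays below $\exp(-\alpha^c)$ for some $c>0$. A transition of this kind occurs for every $T$, and the number of alternations between survival and collapse is unbounded as $T\to2$. The collapse occurs because colonies of cooperators join up and let defection travel from one to the next. The results cover explicit ranges of $b$, not all initial densities.

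## I. INTRODUCTION

Spatial structure is one of the standard explanations for cooperation among selfish individuals. Nowak and May [1] showed that agents who play the prisoner's dilemma with their neighbors, and copy the most successful one, can sustain clusters of cooperators indefinitely.

Durán and Mulet [2] moved this game to random graphs. For fixed connectivity they computed the final density $\rho_c$ as a function of the initial density $p$ when $\alpha=1,2$. Their simulations, with $p\ge0.2$, show $\rho_c$ increasing with $p$ at low connectivity and becoming nearly independent of $p$ for $\alpha>5$. Growth followed by saturation was also observed by Poncela et al. [3] for a stochastic rule. Yang, Rong and Wang [4] studied numerically how the percolation of cooperators depends on $p$.

Closest to the present work, Segovia-Martin [5] found in simulations with $\alpha=8$ that cooperation at high temptation is carried by stars, and that stray cooperators obstruct their formation by enriching defectors. He asked for analytical results and for other connectivities. The rigorous results we know concern other settings: asynchronous updating on cycles and grids [6], proportional imitation on cycles and complete graphs [7], and long periodic orbits on specially constructed graphs [8].

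Here we ask whether more cooperators at the start can mean far fewer at the end, and where this happens. For large $\alpha$, and in explicit ranges of small $p$, we compute the asymptotic density of cooperators at all times $t\ge 2$. We then locate thresholds at which a further increase of $p$ makes it collapse. To our knowledge, neither the formula nor the transitions were known.

Section II presents the model. Section III states the phase diagram and derives it. Section IV contains the conclusions, and two counting estimates are proved in the Appendix.

## II. MODEL

The agents occupy the $\alpha$-regular tree. Each initially cooperates with probability $p$, independently, and we call these sites *marked*. An agent with $s$ cooperating neighbors earns $s$ if she cooperates and $Ts$ if she defects. All sites $v$ simultaneously adopt the strategy with the highest payoff in the closed neighborhood $\Gamma[v]$. Ties go to the defector, and for irrational $T$ there are none.

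Let $C_t$ be the set of cooperators at time $t$. A random set $Y$ is a *factor* if it is a measurable function of the marks that commutes with the automorphisms of the tree. Its density is $\rho(Y)=P(v\in Y)$. We study $\rho_c(t)=\rho(C_t)$, which is the $N\to\infty$ limit of the fraction of cooperators on a random $\alpha$-regular graph with $N$ sites.

Fix $1<T<2$ and $0<\beta<1$, with $1/\beta$ not an integer, and put
$$
p=\alpha^{-1-\beta},\qquad m=\lfloor1/\beta\rfloor,\qquad h=\lfloor Tm\rfloor+1,\qquad k=\lfloor T(m+1)\rfloor+1 .
$$
Thus $h\ge2$ and $k-h\in\{1,2\}$. A *$j$-star* is a marked site, its center, together with $j$ of its marked neighbors. Centers of $h$-stars are *sparks*, and centers of $k$-stars are *seeds*. The expected numbers of these stars per site are
$$
f=\binom\alpha h p^{h+1}\asymp\alpha^{\kappa-3},\qquad g=\binom\alpha k p^{k+1}\asymp\alpha^{-3-\gamma},
$$
where $\kappa=2-(h+1)\beta$ and $\gamma=(k+1)\beta-2$. With $\kappa_+=\max(\kappa,0)$, set
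$$
K=\alpha^3f,\qquad q=g(1+K)\asymp\alpha^{-3-\delta},\qquad \delta=\gamma-\kappa_+ .
$$
All limits are taken as $\alpha\to\infty$. Constants, including $c>0$, may depend on $T$ and $\beta$. An event is *negligible* if its probability is at most $\exp(-\alpha^c)$.

For an edge directed from $y$ to $x$, the *branch* $\Lambda_x$ is the component of $x$ when that edge is removed. Children are understood in this direction.

A site is *screened* if it has an unmarked neighbor with at least $m$ marked children. Since $m\beta<1$, failing to be screened is negligible. Comparing payoffs with that neighbor gives two facts.

* A screened site $v\in C_1$ has a spark in $\Gamma[v]$.
* If it is also marked, it has a seed in $\Gamma[v]$.

Let $A_0$ be the set of sparks. For $t\ge1$, let $A_t$ be the set of cooperators with at least two cooperating neighbors. Sites of $A_t$ are *active* at time $t$. If $\Gamma[v]$ contains both strategies, some defector in it earns at least $T$. So a cooperator must earn at least 2 to win, and
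$$
C_{t+1}\subset\Gamma[A_t]\qquad(t\ge1). \tag{1}
$$
At screened sites this also holds for $t=0$.

A set is *closed* if it contains every path of length at most 3 whose endpoints it contains. Write $\overline Y$ for the smallest closed set containing $Y$. Connected sets are closed, and so are unions of closed sets at mutual distance at least 4. Distinct components of a closed set are at distance at least 4.

Suppose $v\in A_{t+1}\setminus A_t$, with $t\ge1$. By (1), $v$ has a neighbor $a\in A_t$. It also has a cooperating neighbor $x\ne a$, and $\Gamma[x]$ meets $A_t$. Hence $v$ lies on a path of length at most 3 between sites of $A_t$, so
$$
A_{t+1}\subset\overline{A_t}\qquad(t\ge1). \tag{2}
$$

**Lemma 1.** *For each $\eta>0$ there is $L$ such that, for large $\alpha$, every factor $Y$ with $\rho(Y)\le\alpha^{-3-\eta}$ satisfies $\rho(\overline Y)\le L\rho(Y)$.*

The proof, given in the Appendix, adapts the edge counting used for contagious sets in bootstrap percolation [9].

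## III. FIXED CONNECTIVITY LATTICES

### A. Phase diagram

**Theorem.** *Assume*
$$
0<\delta<1-3\kappa. \tag{3}
$$
*(a) Survival. If $\kappa<\gamma/2$, then $\rho_c(t)=(1+o(1))\,\alpha g(1+K)$, uniformly in $t\ge2$.*

*(b) Collapse. If $\gamma/2<\kappa<3\gamma/4$, there is $c>0$ such that, for large $\alpha$, $\rho_c(t)\le\exp(-\alpha^c)$ for all $t\ge\alpha^c$.*

**Corollary 1.** *Let $1<T<3/2$ and $p=\alpha^{-b}$. If $8/5<b<2$, then uniformly in $t\ge2$,*
$$
\rho_c(t)=(1+o(1))\left(\frac{\alpha^4p^4}{6}+\frac{\alpha^9p^7}{12}\right).
$$
*If $19/12<b<8/5$, cooperation collapses.*

Here $m=1$, $h=2$, $k=3$, $\kappa=2-3\beta$ and $\gamma=4\beta-2$, and (3) holds for $4/7<\beta<1$. So as $p$ increases, the final density climbs to $\alpha^{-11/5}$ on the scale of exponents, and then falls below every power of $\alpha$.

**Corollary 2.** *Let $n\ge2$ and $2-1/(n+1)\le T<2$. For each $m=2,\dots,n$,*
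$$
\text{survival holds for } m<\frac1\beta<m+\frac56,\qquad
\text{collapse holds for } m+\frac56<\frac1\beta<m+\frac{13}{14}.
$$

Here $h=2m$ and $k=2m+2$, and the endpoints follow by substitution. In both ranges $\gamma>\kappa_+$. For the other half of (3), note that $\gamma+2\kappa=2-(2m-1)\beta<1$, and that $\gamma+3\kappa=2\beta+2\kappa<1$ when $\kappa<0$.

Thus cooperation collapses at least $n-1$ times as $p$ increases, recovering in between. For $3/2\le T<5/3$ the Theorem gives a transition at $\beta=3/8$, where $h=4$ and $k=5$. Hence every $T$ has at least one transition.

The mechanism is as follows. In the first step a spark converts almost all its neighbors. Unless there is a seed in its neighborhood, it is itself converted to defection, and its converts disappear one step later. During that step, about $K$ neighbors of a seed touch such short-lived cooperators and become centers of stars of their own. The result is a colony with about $1+K$ centers.

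Colonies join when their centers come within distance 3, so each meets about $\alpha^3g(1+K)^2\asymp\alpha^{2\kappa_+-\gamma}$ others. Below the threshold they are isolated and frozen. Above it they form a network. A center that defects then converts the adjacent centers, each of which becomes a rich defector in turn.

We now prove the Theorem, assuming (3) throughout. Note that $\kappa<1/3$. Also $\kappa<\beta$, since $\kappa<\gamma$ and $\gamma+\kappa\le2\beta$.

### B. The first generation

**Lemma 2.** *For a given site $y$,*
$$
\begin{aligned}
P(y\in C_1)&=O(\alpha f),\\
P(y\text{ has two neighbors in }C_1)&=O(f+\alpha^4f^2),\\
P(y\in C_1\text{ and has a neighbor in }C_1)&=O(\alpha g+\alpha^3f^2),\\
P(y\in A_1)&\le(1+o(1))q .
\end{aligned}
$$

*Proof.* We may assume that all sites near $y$ are screened, and we count stars. The first bound is immediate. In the second, either $y$ lies in an $h$-star, or there are two disjoint $h$-stars centered within distance 2. In the third, either one of the two cooperators is a spark, and so lies in a $k$-star, or each has a neighboring spark on its own side of the edge.

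For $y\in A_1$ there are three cases.

(i) *$y$ is a spark.* Then it is a seed, or it is a leaf of a $k$-star and has a further marked neighbor. The probability is at most $g+O(\alpha pg)=(1+o(1))g$.

(ii) *$y$ is not a spark, but a neighbor $a\in C_1$ is.* Then $a$ lies in a $k$-star as in (i). Another cooperating neighbor $x$ has a spark $u\in\Gamma[x]\setminus\{y\}$. The two stars can share only $y$. Unmarked $y$ contributes at most $(1+o(1))\,\alpha g\cdot\alpha^2f=(1+o(1))gK$. Marked $y$ contributes $p\cdot O(g/p)\cdot O(f/p+\alpha^2f)=o(g)$.

(iii) *Neither $y$ nor any cooperating neighbor is a spark.* Then there are three disjoint $h$-stars, centered at distances $1,2,2$ from $y$ in different directions. This has probability $O(\alpha^5f^3)$, which is $o(q)$ by (3). ∎

By Lemma 1, $\rho(\overline{A_1})=O(q)$. We use this to show that almost every site behaves predictably at all times.

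Call a child $w$ *quiet* if

* it is unmarked and has at most $m$ marked children, and
* in the game started from the marks in $\Lambda_w$ alone, $w\notin C_1$ and at most one child of $w$ is in $C_1$.

The two games agree on $\Lambda_w$ at time 1 when the parent of $w$ and its other neighbors are unmarked. That event has probability $1-o(1)$ and is independent of the marks in $\Lambda_w$. So Lemma 2 and $(m+1)\beta>1$ give
$$
P(w\text{ is not quiet})=O(\alpha^{-1-c}). \tag{4}
$$
Outside marks can only raise the payoff of a quiet $w$, so in the true game at most one child of $w$ is in $C_1$. If the parent is unmarked, then $w\notin C_1$, and $C_1\cap\Lambda_w$ is the same in both games.

Call a neighbor $x$ of $v$ *calm* if

* it is unmarked,
* all its children are quiet and one has exactly $m$ marked children, and
* $\overline{A_1\cap\Lambda_x}$ has no site within distance 3 of $x$.

Under the first two conditions, $A_1\cap\Lambda_x$ is determined by the marks in $\Lambda_x$. Therefore the neighbors of $v$ are calm independently, each with probability $1-O(\alpha^{-c})$.

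If $x$ is calm, the union of $\overline{A_1\cap\Lambda_x}$ and the complement of $\Lambda_x$ is closed. So $\overline{A_1}$ itself has no site of $\Lambda_x$ within distance 3 of $x$.

Let $\theta=1/\log\alpha$. A site is *regular* if it is screened and has at least $(1-\theta)\alpha$ calm neighbors. By the Chernoff bound, irregularity is negligible.

**Lemma 3.** *Let $v$ be regular and $x$ a calm neighbor. For every $t\ge0$, $x\in C_{t+1}$ if and only if $v\in A_t$. Moreover,*
$$
v\in A_t\setminus A_{t+1}\quad\Longrightarrow\quad \Gamma[v]\cap C_{t+2}=\emptyset. \tag{5}
$$

*Proof.* At time 0, all sites of $\Gamma[x]\setminus\{v\}$ defect, and their best payoff is $Tm$. This settles $t=0$.

For $t\ge1$, "only if" follows from (1) and (2). Conversely, let $v\in A_t$. The children of $x$ defect at time $t$, and each has at most one cooperating child. If $x$ defects, all defectors in $\Gamma[x]$ earn at most $T<2$, so $v$ wins. If $x$ cooperates, they earn at most $2T$. But then $v\in A_{t-1}$, so by induction $v$ earns at least $(1-\theta)\alpha$ and again wins.

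In (5), $v$ has at least $(1-\theta)\alpha$ cooperating neighbors at time $t+1$ but is not active. It is therefore a defector earning more than $\alpha$, and no cooperator can match it. ∎

### C. Survival

Assume $2\kappa<\gamma$, and let $\omega$ be the set of marks. Conditioning a given star $\Sigma$ to be marked amounts to replacing $\omega$ by $\omega\cup\Sigma$. Negligible events remain negligible under this conditioning.

Say that $\omega$ is *clear* for $\Sigma$, with center $u$, if

* $\Gamma[\Sigma]$ contains no site of $\omega$,
* no neighbor of $u$ has two neighbors in $C_1(\omega)$, and
* no site of $C_1(\omega)$ at distance 2 from $u$ has a neighbor in $C_1(\omega)$.

By Lemma 2, for given $\Sigma$ and $y$,
$$
\begin{aligned}
P(\omega\text{ is not clear})&=O(\alpha p+\alpha f+\alpha^5f^2+\alpha^3g)=o\big(1/(1+K)\big),\\
P\big(\operatorname{dist}(y,\overline{A_1(\omega)})\le3\big)&=O(\alpha^{-\delta})=o\big(1/(1+K)\big).
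\end{aligned} \tag{6}
$$
The last step is where $2\kappa<\gamma$ is used.

If $\omega$ is clear, then
$$
C_1(\omega\cup\Sigma)\subset C_1(\omega)\cup\Gamma[u].
$$
Indeed, the leaves of $\Sigma$ earn 1 and never win. The other cooperators keep their payoffs, and the other defectors earn at least as much as before. The sites of $\Sigma$ earned 0 before it was added. This inclusion and the last two conditions for clearness have two consequences.

* If $\Sigma$ is an $h$-star and its center is screened after the addition, the center defects at time 1, and $A_1(\omega\cup\Sigma)\subset A_1(\omega)$.
* If $\Sigma$ is a $k$-star with center $v$, then $A_1(\omega\cup\Sigma)\subset A_1(\omega)\cup Q$. Here $Q$ consists of $v$ and those neighbors of $v$ that have another neighbor in $C_1(\omega)$.

Fix a $k$-star $\Sigma$ centered at $v$. We claim that with probability $1-o(1)$,
$$
\operatorname{dist}\big(Q,\overline{A_1(\omega)}\big)\ge4. \tag{7}
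$$
For $v$ this is (6). Outside a negligible event, every other $y\in Q$ is within distance 2 of the center of an $h$-star $\Sigma'$ of $\omega$. The expected number of pairs $(y,\Sigma')$ is $O(K)$. Condition on $\Sigma'$ being marked. By the first consequence above and (6), $y$ is then within distance 3 of $\overline{A_1(\omega)}$ with probability $o(1/(1+K))$. This proves the claim.

Call $\Sigma$ *good* if (7) holds, $\omega$ is clear, and

* each neighbor of $v$ has at most $m$ children in $\omega$,
* no spark of $\omega$ is within distance 2 of $v$, and
* all sites within distance 2 of $v$ are regular in $\omega\cup\Sigma$.

This has probability $1-o(1)$. Now run the game from $\omega\cup\Sigma$ with $\Sigma$ good. The defectors next to $v$ earn at most $T(m+1)<k$, so $v\in C_1$. By Lemma 3, $v\in A_1$. By (7), $Q'=Q\cap A_1$ is a component of $\overline{A_1}$.

The set $Q'$ stays active forever. At time 1, $v$ earns at least $(1-\theta)\alpha$, while by Lemma 3 the defectors within distance 2 earn at most $T\theta\alpha$. So $Q'\subset C_2$, and Lemma 3 gives $Q'\subset A_2$. Suppose $Q'\subset A_t$ with $t\ge2$. By (1) and (2), no site at distance 2 from $Q'$ cooperates. Each defector adjacent to $Q'$ thus earns $T<2$. Hence $Q'\subset C_{t+1}$, and again $Q'\subset A_{t+1}$.

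To count $Q'$, consider neighbors $y\notin\Sigma$ of $v$ with the following property. The site $y$ is unmarked and has an unmarked child $x$. The site $x$ has a marked child with at least $h$ marked children. All other children of $y$ and $x$ are quiet.

Comparing payoffs gives $x,y\in C_1$, so $y\in Q'$ when $\Sigma$ is good. By (4), the number of such $y$ is binomial with mean $(1+o(1))K$. The Cauchy–Schwarz inequality then gives
$$
E\big[\,|Q'|;\ \Sigma\text{ good}\,\big]\ge(1-o(1))(1+K).
$$

Let $F$ be the union of the components of $\overline{A_1}$ whose sites are active at all times $t\ge1$. Distinct good stars give distinct components, so mass transport [10] yields $\rho(F)\ge(1-o(1))q$. By Lemma 2, $\rho(A_1\setminus F)=o(q)$. Since $\overline{A_1}=F\cup\overline{A_1\setminus F}$, Lemma 1 gives $\rho(\overline{A_1})=(1+o(1))q$.

For $t\ge2$, (1) and (2) now give $\rho_c(t)\le(1+o(1))\alpha q$. Conversely, each regular site of $F$ has at least $(1-\theta)\alpha$ calm neighbors. All of them cooperate, and none is adjacent to another site of $F$. This proves part (a). ∎

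### D. Collapse

Now $\kappa>0$ and $\delta=\gamma-\kappa$. The hypothesis of (b) says that $\nu=2\kappa-\gamma$ satisfies $0<\nu<2\delta$.

A *life* of a site is a maximal interval of times during which it is active. Lives of adjacent sites are *linked* if they contain times that differ by at most 1. At regular sites, (5) has two consequences.

* **(L1)** The last times of linked lives differ by at most 1.
* **(L2)** After a life whose last time is $e$, the next life of that site starts no earlier than $e+3$.

We first show that the sparks, including the seeds, all die. We then show that the activity they leave behind cannot sustain itself.

**Lemma 4.** *There is a constant $M$ such that the event $v\in A_0\cap\dots\cap A_M$ is negligible.*

*Proof.* A *pattern* is a finite rooted tree of marked and unmarked nodes. A branch *displays* it if the pattern embeds at the root of the branch with the prescribed marks, and every child of the image that lies outside the image is quiet. For a fixed pattern this has probability at least $c\pi$, where recursively
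$$
\pi(\text{node})=p^{\mathbf 1\{\text{marked}\}}\prod_{\text{children}}\min\{1,\alpha\pi(\text{child})\}.
$$
To see this, suppose a node needs $j$ children displaying subpatterns of probabilities $P_1,\dots,P_j$. Reserve $n_i=\min(\lfloor(\alpha-1)/j\rfloor,\lfloor1/P_i\rfloor)$ children for the $i$th. By (4), with probability at least $cn_iP_i$ exactly one of them displays it and the rest are quiet. The unreserved children are all quiet with probability $1-o(1)$.

We use the following patterns.

* $S$ is an $h$-star rooted at its center.
* $H$ is an unmarked root with a child $S$.
* $Y_0$ is an unmarked root $y$ with an unmarked child $x$, which has three children $S,H,H$.
* $Y_{i+1}$ is a descending path $y,z,z',y',v'$ in which only $v'$ is marked. Each of $y,y'$ has an additional child $H$. The node $v'$ has $k$ marked leaves and a child $Y_i$.

Since $\pi(S)\asymp f$ and $\pi(H)\asymp\alpha f$,
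$$
\alpha\pi(Y_{i+1})\asymp\alpha^5g(\alpha^2f)^2\min\{1,\alpha\pi(Y_i)\}\asymp\alpha^\nu\min\{1,\alpha\pi(Y_i)\}.
$$
No other minimum is attained at 1, because $\alpha\pi(z)=O(\alpha^{-\delta})$ and $\alpha^2f=o(1)$. As $\pi(Y_0)$ is of the order of a fixed power of $\alpha$, some fixed $n$ has $\alpha\pi(Y_n)\ge c\alpha^\nu$. So outside a negligible event, some branch at $v$ displays $Y_n$, and $v$ and all sites of the pattern are regular.

Suppose also that $v\in A_0\cap A_1$. At time 0, unmarked sites of the pattern earn at most $T$. Quiet children earn at most $Tm$ if their parent is unmarked, and at most $T(m+1)$ otherwise. At time 1, therefore:

* every $v'$ cooperates, as does every unmarked site of the pattern adjacent to a spark;
* the sites $z,z'$ and the centers of the copies of $S$ defect.

Consequently all the sites $v',y,y'$, and the site $x$ of $Y_0$, belong to $A_1$.

At time 1, each $z,z'$ earns $T$, and its quiet children defect and earn at most $T$. So $z,z'\in C_2$. Their neighbors $y,y'$ are adjacent to $v$ or to some $v'$, which earns at least $(1-\theta)\alpha$. The defectors adjacent to these $y,y'$ earn at most $2T$. So $y,y'\in C_2$, and $z,z'\in A_2$.

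We have found a chain of $5n+3$ links from the first life of $v$ to the life $\{0\}$ of the center of the copy of $S$ attached to $x$. By (L1), the first life of $v$ ends by time $5n+3$. Take $M=5n+4$. ∎

To control what follows, we enlarge $A_1$ to a set with a simple description in terms of the marks. A *block* is a connected component of the marked set with at least $h+1$ sites. It is *large* if it has at least $k+1$. A *source* is the smallest subtree containing one of the following:

* **(I)** a large block;
* **(II)** two blocks at distance at most 3, at least one of them large;
* **(III)** three blocks at distances at most $1,2,2$ from a site lying on the path between any two of them.

Let $B$ be the union of all sources. If $y\in A_1$ and the sites of $\Gamma[y]$ are screened, then $y\in B$. Indeed, cases (i)–(iii) of Lemma 2 give sources of types I–III respectively, unless two of the stars lie in one block. In that event the block contains $y$ and is large, since $2h+2\ge k+1$.

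A path is *supported* if, apart from at most $M+3$ *exceptional* sites that include its endpoints, each of its sites $y$ satisfies two conditions:

* $y\in\overline B$;
* some branch leaving the path at $y$ contains a site of $\overline B$ within distance 2 of $y$.

**Lemma 5.** *Let $v\in A_t$ with $t\ge1$. Suppose that all sites within distance $3t+5$ of $v$ are regular, and that none belongs to $A_0\cap\dots\cap A_M$. Then a supported path of length between $t-M$ and $t$ ends at $v$.*

*Proof.* By (1), a life starting at time $s\ge1$ is linked to a life of a neighbor that contains $s-1$. Trace back from the life of $v$ containing $t$. We obtain lives $[s_i,e_i]$ at sites $y_0,\dots,y_\ell=v$, with $0=s_0<s_1<\dots<s_\ell$.

By (L1), $e_i\le M+i$, so $\ell\le s_\ell\le t\le M+\ell$. Hence $s_{i+1}=s_i+1$ for all but at most $M$ indices. The sites form a path, because $y_{i+2}=y_i$ would give $e_i+3\le s_{i+2}\le e_{i+2}\le e_i+2$.

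Declare exceptional the indices $0,1,\ell$ and those with $s_{i+1}>s_i+1$. For any other $i$, put $s=s_i\ge2$. We claim that $y_{i+1}\notin C_s$.

By (L2), $y_{i+1}$ is inactive at times $s-1$ and $s$. If it cooperated at time $s$, it would have a neighbor $a\in A_{s-1}$, with $a\ne y_i$. Since $y_i\in C_s$ and $y_{i+1}\notin A_s$, the site $a$ would defect at time $s$. Then (5) would give $y_{i+1}\notin C_{s+1}$, contradicting $s_{i+1}=s+1$.

So at time $s$, the active site $y_i$ has a cooperating neighbor $x$ off the path. By (1), $\Gamma[x]\setminus\{y_i\}$ contains a site of $A_{s-1}$. The proof of (2) uses only sites within distance 2 at each step. Our regularity assumption therefore places both this site and $y_i$ in $\overline B$. ∎

**Lemma 6.** *For large $\alpha$ and all $\ell$, the probability that a supported path of length $\ell$ ends at $v$ is at most $\alpha^{O(1)-c\ell}$.*

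This is proved in the Appendix, using $\nu<2\delta$. Lemmas 4–6 give constants $c_0,c_1>0$ with
$$
\rho(A_t)\le\alpha^{O(1)-c_1t}+\alpha^{O(t)}\exp(-\alpha^{c_0}).
$$
Choose $0<c<c_0$ and $t_0=\lfloor\alpha^c/2\rfloor$. For large $\alpha$, $\rho(A_{t_0})\le\exp(-2\alpha^c)$. By (1), (2) and Lemma 1,
$$
\rho_c(t)\le(\alpha+1)L\rho(A_{t_0})\le\exp(-\alpha^c)\qquad\text{for all }t>t_0 .
$$
This proves part (b). ∎

## IV. CONCLUSIONS

At large fixed connectivity and small initial density, the outcome of the game depends on the initial condition sharply and non-monotonically. In the ranges covered by the Theorem, cooperation persists while its colonies are isolated, and collapses once they join. For $T<3/2$ one such transition is at $p=\alpha^{-8/5}$, and the number of transitions is unbounded as $T\to2$. This does not conflict with the simulations of [2], which concern small $\alpha$ and $p\ge0.2$.

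We have not treated the critical case $2\kappa=\gamma$, the range $\kappa\ge3\gamma/4$, parameters violating (3), or fluctuating connectivities. The restriction $\kappa<3\gamma/4$ enters only in Lemma 6, and we do not know whether it is necessary.

## APPENDIX: COUNTING ESTIMATES

### 1. Proof of Lemma 1

Choose $1<r<3/2$ with $(3+\eta)(r-1)>r$, and put $L=3/(3-2r)$. Consider the configuration model on $N$ sites [11]. For $s\le4L\alpha^{-3-\eta}N$, the expected number of $s$-element sets spanning at least $j=\lceil rs\rceil$ edges is at most
$$
\binom Ns\binom{\alpha s}{j}\Big(\frac{2s}N\Big)^j\le\Big[e(2e\alpha)^r(s/N)^{r-1}\Big]^s .
$$
For large $\alpha$ the bracket is below $1/2$, and for fixed $s$ it tends to 0 as $N\to\infty$. So with probability tending to 1 there is no such set. The same holds after conditioning the graph to be simple.

In such a graph, take $Y'$ with $|Y'|\le2\alpha^{-3-\eta}N$ and build its closure one path at a time. Each step adds one site and two edges, or two sites and three edges. After $n$ sites have been added, $3n/2\le r(|Y'|+n)$ as long as the set is in the above size range. So it never leaves that range, and $|\overline{Y'}|\le L|Y'|$.

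Suppose $Y$ depends on the marks within a bounded distance, and apply the same rule on the finite graph. By local convergence to the tree, the set obtained from $Y$ by $j$ simultaneous rounds of adding paths has density at most $L\rho(Y)$. A general factor can be approximated in density by such local factors, and the result of $j$ rounds is continuous under this approximation. Finally, let $j\to\infty$. ∎

### 2. Proof of Lemma 6

**Weights.** For a finite subtree $U$ with some sites designated as marked, put
$$
w(U)=(1+\beta)\,\#\{\text{designated sites}\}-\#\{\text{edges}\}.
$$
Fix a connected set of $n$ sites. There are at most $e^{O(j)}\alpha^{j-n}$ subtrees with $j$ sites that contain it, counting the choices of designated sites. Each with weight $w$ has its designated sites marked with probability $\alpha^{-w-j+1}$. So the probability that one with $j$ sites and weight at least $w$ occurs is at most
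$$
e^{O(j)}\alpha^{-w-n+1}. \tag{8}
$$

In a source, we designate the sites of its defining blocks. A block with $j$ sites has weight $1+j\beta$. This is at least $3-\kappa$, or $3+\gamma$ if the block is large, plus $\beta(j-k-1)_+$. Subtracting the connecting edges and using (3), every source has weight at least $3+\delta$, plus these excess terms. Summing (8) with $n=1$ gives $\rho(B)=O(\alpha^{-3-\delta})$. By Lemma 1,
$$
\rho(\overline B)=O(\alpha^{-3-\delta}). \tag{9}
$$

Fix a path of length $\ell$. For a site $y$ on it, let $R_y$ be the set of sites whose nearest point on the path is $y$. These regions carry independent marks. A *covered interval* is a maximal interval of the path contained in $B$. A *gap* is a maximal interval of sites that are neither covered nor exceptional. Fix $\xi=(2\delta-\nu)/3>0$.

**Covered intervals.** Take a minimal cover of a covered interval by sources $W_1,\dots,W_r$, ordered along the path. Two subtrees that meet each other and the path also meet on the path. So $W_i\cap W_j=\emptyset$ when $|i-j|\ge2$.

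Let $U$ be the union of these sources and the interval, with all their defining blocks designated. Build $U$ one source at a time. By minimality, each source brings at least one new block. Leaving aside the excess terms, the weight changes as follows.

* If no block is shared, it increases by at least $2+\delta$, allowing for one joining edge.
* For type III with two new blocks, it increases by at least $2(3-\kappa)-5=1-2\kappa$.
* For type III with one new block, at most two connecting edges are new, so it increases by at least $1-\kappa$.
* For type II whose only new block is large, it increases by at least $\gamma$.
* For type II whose only new block is not large, it decreases by at most $\kappa$.

By (3), each of the first four gains is at least $\gamma$. The last case cannot occur twice in succession, for then one large block would lie in three consecutive sources. Writing $\Delta$ for the sum of $(j-k-1)_+$ over the designated blocks, we obtain
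$$
w(U)\ge3-\nu+\frac\delta2(r-2)_++\beta\Delta .
$$
Since $|U|=O(r)+\Delta$, the quantity $w(U)-3+\nu$ is at least both 0 and $c|U|-O(1)$. A convex combination of these bounds gives
$$
w(U)\ge3-\nu-\xi+c'|U|
$$
for some $c'>0$.

The subtree $U$ lies in the regions $R_y$ of the interval. By (8), a covered interval with $n$ sites therefore forces an event in those regions of probability at most
$$
\alpha^{-(1+c)n-2+\nu+\xi}. \tag{10}
$$

**Gaps.** For $y$ in a gap, let $B_y$ be the union of the sources contained in $R_y\setminus\{y\}$, and put $D_y=\operatorname{dist}(y,\overline{B_y})$. This depends only on the marks in $R_y$. By (9),
$$
P(D_y\le i)=O(\alpha^{i-3-\delta})\qquad(0\le i\le3).
$$
On a supported path, $D_y\le3$. Otherwise the union of $\overline{B_y}$ and the complement of $R_y\setminus\{y\}$ would be a closed set containing $B$. Then $\overline B$ would have no site of $R_y\setminus\{y\}$ within distance 2 of $y$.

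We claim that in each gap,
$$
\sum_y(2-D_y)\ge-2. \tag{11}
$$
If not, take a minimal subinterval $J$ with sum at most $-3$. All terms are at least $-1$, so its sum is exactly $-3$. By minimality, every nonempty proper initial or final segment has sum $-1$ or $-2$. It follows that:

* $|J|\ge3$ and $D_y\ge1$ throughout $J$;
* $D_y=3$ at the two ends of $J$, and $D_y\ge2$ next to the ends;
* no two consecutive sites have $D_y=1$.

Consider the sets $\overline{B_y}$ for $y\in J$, and the two components of the complement of $\bigcup_{y\in J}R_y$. By the properties just listed, they are at mutual distance at least 4. Their union is thus closed, contains $B$, and misses $J$. This contradicts $J\subset\overline B$ and proves (11).

Now sum over the values of $D_y$ satisfying (11). A gap with $n$ sites forces an event in its regions of probability at most $e^{O(n)}\alpha^{-(n-2)_+-\delta n}$. Since $\xi<\delta<1$, for large $\alpha$ this is at most
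$$
\alpha^{-(1+c)n+2-2\delta+2\xi}. \tag{12}
$$

**Summation.** The numbers of gaps and of covered intervals differ by at most $M+4$. Together they contain all but at most $M+3$ sites of the path. Multiply (10) and (12), using independence. The constant terms in the exponents cancel in pairs, because $\nu-2\delta+3\xi=0$. The product is at most $\alpha^{O(1)-(1+c)\ell}$.

There are at most $3^{\ell+1}$ ways to divide the path into covered, gap and remaining sites, and at most $\alpha^\ell$ paths ending at $v$. The lemma follows. ∎
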